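\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{innerpreview}{Theorem}
\newenvironment{preview}[1]{\renewcommand\theinnerpreview{#1}\innerpreview}{\endinnerpreview}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\braket}[2]{\langle#1|#2\rangle}
\newcommand{\ketbra}[2]{\ket{#1}\!\bra{#2}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bOmega}{\mathbf{\Omega}}
\newcommand{\bTheta}{\mathbf{\Theta}}
\newcommand{\Tr}{\mathbf{Tr}}
\newcommand{\tr}{\mathbf{tr}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dd}{\mathrm{d}}
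\newcommand{\dbar}{\bar\partial}
\newcommand{\pfail}{p_{\text{fail}}}

\title{Quantum query complexity of the eigenvalue problem\\ with backward error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Phase estimation on the maximally mixed state returns a random eigenvalue of a Hermitian matrix together with its eigenvector, at a cost nearly linear in the inverse accuracy $1/\epsilon$. Quantum algorithms for non-normal matrices have relied instead on suitable initial states and on promises about the spectrum or the Jordan basis.

We determine, up to logarithmic factors, the worst-case query complexity of three forms of the eigenvalue problem for an arbitrary square matrix $A$, given by a block encoding with unit normalization, when accuracy is measured by backward error. No initial state is supplied, and the upper bounds depend on neither the dimension nor any condition number. The three problems have different exponents.

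Our main result is that finding a number $z$ and a quantum state on which $A-z$ has root mean square residual at most $\epsilon$ takes $\widetilde{\bTheta}(\epsilon^{-3/2})$ queries. The lower bound holds even for nilpotent matrices, whose only eigenvalue is known in advance. Heisenberg-limited scaling is therefore impossible for eigenvectors of non-normal matrices.

If the transposed block encoding is also available, then $\widetilde{\bTheta}(\epsilon^{-1})$ queries are necessary and sufficient to sample an eigenvalue alone, to constant total variation distance, from the spectrum of a specific random perturbation of $A$ at scale $\epsilon$. Sampling from the same distribution and also producing a matching eigenvector takes $\widetilde{\bTheta}(\epsilon^{-2})$ queries. All lower bounds allow transposed queries and use matrices of dimension polynomial in $1/\epsilon$.

The algorithms follow from a sum rule for the overlaps between left and right singular vectors of $A-z$. The two eigenvector lower bounds use weighted shifts whose approximate eigenvectors are hidden among many weak links.
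\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

Every square matrix has an eigenvalue and an eigenvector. How many queries does a quantum computer need to find them? For Hermitian matrices, phase estimation gives the Heisenberg-limited answer $1/\epsilon$, whatever the dimension~\cite{Kitaev,AbramsLloyd}. Low and Su extended this scaling to eigenvalue estimation for diagonalizable matrices with real spectra, given a state close to an eigenvector and at a cost proportional to the Jordan condition number~\cite{LowSu}. They identified initial states far from an eigenvector, non-leading complex eigenvalues, and ill-conditioned Jordan bases as remaining difficulties.

This work treats the problem with none of those promises. We give algorithms that apply to every block encoded matrix, and prove that they are optimal up to logarithmic factors. The single task performed by phase estimation splits into three, with complexities $\epsilon^{-1}$, $\epsilon^{-3/2}$ and $\epsilon^{-2}$. Table~\ref{tab:summary} lists the bounds.

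\subsection{The eigenvalue problem with backward error}
\label{sec:intro_problem}

Let $A$ be a $d$-by-$d$ matrix block encoded by a unitary $O_A$. We take the normalization factor to be $1$, so $\norm{A}\leq1$. For a general factor $\alpha_A$, replace $\epsilon$ by $\epsilon/\alpha_A$ throughout.

The exact eigenvalues cannot be located without further assumptions. Adding $\delta$ to the corner of a $d$-by-$d$ shift matrix moves all of them from the origin to the circle of radius $\delta^{1/d}$, and this change is invisible to $o(1/\delta)$ queries. We therefore use backward error, as is customary in numerical linear algebra~\cite{TrefethenEmbree}. A number $z\in\mathbb{C}$ and a density operator $\rho$ form an \emph{$\epsilon$-eigenpair} if
\begin{equation}
\label{eq:eigenpair}
    \Tr\left(\rho\,(A-z)^\dagger(A-z)\right)\leq\epsilon^2.
\end{equation}
For a pure state, this says that $(z,\rho)$ is an exact eigenpair of some $A+E$ with $\norm{E}\leq\epsilon$. For any state, it implies that $z$ lies in the \emph{pseudospectrum} $\mathcal{S}_\epsilon(A)=\{z:\sigma_{\min}(A-z)\leq\epsilon\}$.

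A ``random eigenvalue'' needs a similar relaxation. Let $X$ and $Y$ be independent $d$-by-$d$ matrices of independent standard complex Gaussians, and let
\begin{equation}
\label{eq:mu_def}
    \mu_\eta=\text{the law of a uniformly chosen eigenvalue of }A+\eta XY^{-1}.
\end{equation}
This is the finite-dimensional form of a regularization used by Haagerup and Schultz~\cite{HaagerupSchultz}. For normal $A$, it is the eigenvalue distribution convolved with a kernel of width $\eta$. The perturbation is not bounded in norm. Nevertheless, for every $A$, all but $2\eta^2/\epsilon^2$ of the mass of $\mu_\eta$ lies in $\mathcal{S}_\epsilon(A)$. Up to the same error, the mass inside any contour avoiding $\mathcal{S}_\epsilon(A)$ is the fraction of eigenvalues of $A$ that it encloses (Proposition~\ref{prop:mu}).

We study three problems.
\begin{enumerate}
    \item \emph{Eigenvalue sampling}: output $z$ whose law is within total variation distance $1/10$ of $\mu_{\epsilon/20}$.
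    \item \emph{Eigenpair finding}: output an $\epsilon$-eigenpair $(z,\rho)$ with probability at least $2/3$.
    \item \emph{Eigenpair sampling}: output $(z,\rho)$ meeting both requirements.
\end{enumerate}
For normal matrices, all three take $\widetilde{\bO}(1/\epsilon)$ queries, where the tilde hides powers of $\log(1/\epsilon)$. One runs phase estimation for the commuting Hermitian and anti-Hermitian parts on the maximally mixed state, and adds classical noise to the outcome.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|c|c|c}
Problem & Upper bound & Lower bound & Theorem\\
\hline
Eigenvalue sampling & $\bO\big(\epsilon^{-1}\sqrt{\log(1/\epsilon)}\log\log(1/\epsilon)\big)$ & $\bOmega\big(\epsilon^{-1}\big)$ & \ref{thm:sample}\\
Eigenpair finding & $\bO\big(\epsilon^{-3/2}\log(1/\epsilon)\big)$ & $\bOmega\big(\epsilon^{-3/2}/\sqrt{\log(1/\epsilon)}\big)$ & \ref{thm:find}, \ref{thm:lower}\\
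Eigenpair sampling & $\bO\big(\epsilon^{-2}\log(1/\epsilon)\big)$ & $\bOmega\big(\epsilon^{-2}/\sqrt{\log(1/\epsilon)}\big)$ & \ref{thm:pair}
\end{tabular}
\caption{Worst-case query complexity over block encoded matrices of all dimensions. Only the first upper bound uses the transposed oracle $O_A^\top$. All lower bounds allow it.}
\label{tab:summary}
\end{table}

Earlier algorithms for non-normal matrices address more structured instances, and in exchange they can target particular eigenvalues with small forward error. Those of~\cite{Shao,LowSu,LowSuInit,Alase} restrict the location of the eigenvalues to be estimated, and their cost depends on the Jordan basis. Those of~\cite{ZhangZhangHeYuan,LinShang} search the complex plane by testing the smallest singular value of $A-z$. They assume a condition number bound and initial states that overlap the relevant singular vectors. The method of~\cite{ZhangWuYuan} assumes an initial state with a sparse expansion in the eigenbasis, and the oblique eigenprojection of~\cite{DalzellSu} assumes a gap around the target spectrum.

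Closest to our formulation is the work of Yang, Leng, Wu, and Lin~\cite{YangLengWuLin}, who advocate the pseudospectrum as the computational target. They show that testing a prescribed point for membership is QMA-complete for local operators, and propose an instance-dependent dissipative procedure for preparing the singular vector. In our problems, the algorithm chooses or samples the point $z$, which is why no initial state is needed. We know of no published dimension-independent quantum algorithm for eigenpair finding on all matrices, and of no published lower bound for it beyond $\bOmega(1/\epsilon)$.

\subsection{Quantum eigenpair finding}
\label{sec:intro_find}

Our main result consists of the following two theorems, proved in Sections~\ref{sec:find} and~\ref{sec:lower}.

\begin{preview}{\ref{thm:find}}[Quantum eigenpair finding]
Let $A$ be any square matrix block encoded by $O_A$, and let $0<\epsilon,\pfail\leq1/2$. An $\epsilon$-eigenpair can be produced with probability at least $1-\pfail$ using
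\[
    \bO\left(\frac{1}{\epsilon^{3/2}}\log\left(\frac{1}{\epsilon\pfail}\right)\log\left(\frac{1}{\pfail}\right)\right)
\]
queries to controlled-$O_A$ and its inverse. If $A=S\Lambda S^{-1}$ is diagonalizable and a bound $\kappa_S\geq\norm{S}\norm{S^{-1}}$ is known, the factor $\epsilon^{-3/2}$ can be replaced by $\epsilon^{-1}\sqrt{\kappa_S\log(1/\epsilon)}$.
\end{preview}

\begin{preview}{\ref{thm:lower}}[Lower bound for eigenpair finding]
For sufficiently small $\epsilon$, eigenpair finding requires
\[
    \bOmega\left(\frac{1}{\epsilon^{3/2}\sqrt{\log(1/\epsilon)}}\right)
\]
queries in some dimension $d\leq\epsilon^{-15}$, even if transposed queries are allowed. This holds under the promise that $A$ is real and nilpotent. It also holds under the alternative promise that $A$ is diagonalizable with $\kappa_S\leq\epsilon^{-5}$.
\end{preview}

The algorithm performs one step of inverse iteration~\cite{Ipsen} on a maximally mixed state, with the shift $z$ in superposition over a square. It then amplifies the part of the result that has small residual. The obstacle is that $A-z$ may have many singular values slightly above $\epsilon$. Inverse iteration favors these almost as strongly as the wanted ones, and rejecting them costs $1/\epsilon$ queries.

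We show that, averaged over the plane, they outweigh the wanted singular values by a factor of at most $\bO(1/\epsilon)$. The reason is that a truncated resolvent is holomorphic away from the pseudospectrum, and the rank of its $\dbar$-derivative is at most twice the number of small singular values. The Cauchy--Green formula recovers the truncated resolvent from this derivative. Hence $\bO(\epsilon^{-1/2})$ rounds of amplification suffice.

For the lower bound, we construct a weighted shift that attains this ratio. It has about $1/\epsilon$ cells of length about $1/\epsilon$, joined by links whose weight is a large constant times $\epsilon$. Every approximate eigenvector, for every $z$, has constant weight at the final site. We take many such shifts of different lengths and hide how their cells are connected. Finding a final cell is then a search among about $1/\epsilon$ candidates, carried out with queries of strength $\epsilon$.

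\subsection{Quantum eigenvalue and eigenpair sampling}
\label{sec:intro_sample}

The extra cost comes from the eigenvector. Theorem~\ref{thm:sample} samples an eigenvalue with nearly Heisenberg-limited scaling, provided that $O_A^\top$ can be queried. If $O_A$ is a known circuit, its transpose is obtained by transposing the gates and reversing their order. The algorithm lets $A-z$ act on one half of a maximally entangled state and its transpose on the other, and solves one linear system involving both.

One might hope to combine the two algorithms and obtain a random eigenpair with $\epsilon^{-3/2}$ queries. Theorem~\ref{thm:pair} rules this out. There are matrices with $90\%$ of their eigenvalues in a known disk, under every perturbation of norm $\epsilon$, for which finding an $\epsilon$-eigenpair in that disk takes $\widetilde{\bOmega}(\epsilon^{-2})$ queries. The same theorem gives a matching algorithm for eigenpair sampling.

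We collect preliminaries in Section~\ref{sec:prelim}, develop the matrix analysis in Section~\ref{sec:resolvent}, and close with open questions in Section~\ref{sec:discuss}.

\section{Preliminaries}
\label{sec:prelim}

We fix notation in Section~\ref{sec:prelim_notation}, and state the query model and the required subroutines in Section~\ref{sec:prelim_block}.

\subsection{Notation and terminology}
\label{sec:prelim_notation}

We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\tr=\Tr/d$ for the normalized trace, and $\norm{M}_1=\tr\sqrt{M^\dagger M}$ for the \emph{normalized} trace norm. Integrals $\int\dd^2z$ are with respect to area, over $\mathbb{C}$ unless a domain is shown. For $z=x+iy$, put $\partial=(\partial_x-i\partial_y)/2$ and $\dbar=(\partial_x+i\partial_y)/2$. The divided difference of $\chi$ is $\chi[x,y]=(\chi(x)-\chi(y))/(x-y)$, with $\chi[x,x]=\chi'(x)$.

For each $z$, take a singular value decomposition
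\[
    B(z)=A-z=\sum_{j=1}^d\sigma_j\ketbra{u_j}{v_j}.
\]
Let $\nu_s(z)$ be the fraction of the $\sigma_j$ that are at most $s$. Define
\[
    a(s)=\int\dd^2z\ \nu_s(z),\qquad
    G_R=(B^\dagger B+\eta^2)^{-1},\qquad G_L=(BB^\dagger+\eta^2)^{-1},
\]
where $\eta>0$ will be clear from the context. Thus $a(s)$ is the area of $\mathcal{S}_s(A)$, counted with multiplicity and divided by $d$.

Let $\mathcal{Q}$ be the square $\abs{x},\abs{y}\leq2$. It has area $16$, it contains $\mathcal{S}_s(A)$ for $s\leq1$, and $\norm{B}<4$ on it. Divide $\mathcal{Q}$ into $4^q$ congruent squares and let $\Gamma$ be the set of their centers. We say that $\Gamma$ has \emph{mesh} $h$ if each point is within distance $h$ of the center of its square. For $\abs{z-z'}\leq h$,
\begin{equation}
\label{eq:grid}
    \nu_s(z)\leq\nu_{s+h}(z'),\qquad G_R(z')\leq\left(1+\frac h\eta\right)^2G_R(z),
\end{equation}
and likewise for $G_L$. The first bound is Weyl's inequality. For the second, note that $(\norm{B(z)v}^2+\eta^2\norm{v}^2)^{1/2}$ is at least $\eta\norm{v}$ and changes by at most $h\norm{v}$. Then invert the resulting operator inequality.

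\subsection{Block encoding}
\label{sec:prelim_block}

A unitary $O_A$ block encodes $A$ if $(\bra0\otimes I)O_A(\ket0\otimes I)=A$. A \emph{query} is a use of controlled-$O_A$ or its inverse. A \emph{transposed query} is the same with $O_A^\top$, which block encodes $A^\top$. An algorithm knows $d$ and $\epsilon$, and must work for every block encoding of its input. Its output is a number $z$ and the state $\rho$ of a designated register, conditioned on all measurement outcomes. A procedure is \emph{heralded} if it raises a flag on success.

\begin{lemma}[Quantum subroutines]
\label{lem:tools}
Suppose that $C/\alpha$ is block encoded for some $\alpha=\bTheta(1)$, and let $0<\eta,\xi\leq1/2$. Each of the first three tasks below takes $\bO(\eta^{-1}\log(1/\xi))$ queries.
\begin{enumerate}
    \item[(i)] (\cite{Costa,Dalzell}) If $\norm{C^{-1}}\leq1/\eta$ and $\ket b$ is a known state, a heralded procedure with success probability $\bOmega(1)$ prepares $C^{-1}\ket b/\norm{C^{-1}\ket b}$ to trace distance $\xi$.
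    \item[(ii)] (\cite[Corollary 69]{Gilyen}) If $\norm{C^{-1}}\leq1/\eta$, then $\eta C^{-1}/2$ can be block encoded with accuracy $\xi$.
    \item[(iii)] (\cite[Corollary 18, Lemma 29]{Gilyen}) One can block encode a filter $f(\sqrt{C^\dagger C})$ with $f\geq1/2$ on $[0,2\eta]$ and $\abs f\leq\xi$ on $[3\eta,\alpha]$. More generally, any real even polynomial bounded by $1$ on $[-\alpha,\alpha]$ can be applied to $\sqrt{C^\dagger C}$ with a number of queries linear in its degree.
    \item[(iv)] (\cite{Brassard,Yoder}) If a heralded procedure succeeds with probability at least a known $p$, then $\bO(p^{-1/2}\log(1/\delta))$ coherent uses of it and its inverse raise this probability to $1-\delta$, without changing the state conditioned on success.
\end{enumerate}
\end{lemma}

Our algorithms hold $z\in\Gamma$ in a register with uniform superposition $\ket+$. The operator $\sum_{z\in\Gamma}z\ketbra zz$ is a linear combination of $2q$ single-qubit Pauli operators with total weight at most $4$. Hence
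\begin{equation}
\label{eq:dilation}
    \mathsf{B}=\sum_{z\in\Gamma}\ketbra zz\otimes B(z),\qquad
    H=\ketbra10\otimes\mathsf{B}+\ketbra01\otimes\mathsf{B}^\dagger
\end{equation}
can be block encoded with normalization $5$ using $\bO(1)$ queries, for any mesh. We write $\ket\Phi=d^{-1/2}\sum_j\ket j\ket j$, so that $\bra\Phi M\otimes N^\top\ket\Phi=\tr(MN)$.

\section{Regularized resolvents}
\label{sec:resolvent}

We derive a sum rule in Section~\ref{sec:sumrule}. We use it to compare the resolvent with the area of the pseudospectrum in Section~\ref{sec:area}, and to describe $\mu_\eta$ in Section~\ref{sec:mu}.

\subsection{A sum rule for singular vectors}
\label{sec:sumrule}

Call $\chi:[0,\infty)\to[0,\infty)$ \emph{admissible} if it is bounded and nondecreasing, and $\chi(x)=x\varphi(x)$ with $\varphi$ continuously differentiable on $[0,\infty)$. Define
\begin{equation}
\label{eq:Fm}
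    F_\chi(z)=B^\dagger\varphi(BB^\dagger),\qquad
    m_\chi(z)=\frac{1}{\pi d}\sum_{j,k}\chi[\sigma_j^2,\sigma_k^2]\abs{\braket{v_j}{u_k}}^2\geq0.
\end{equation}
Wherever $B$ is invertible, $F_\chi=B^{-1}\chi(BB^\dagger)$. The choice $\chi(x)=x/(x+\eta^2)$ gives the standard Hermitization of random matrix theory~\cite{Girko,FeinbergZee}, for which part (i) below is known; see~\cite[Chapter 11]{MingoSpeicher}. We also need functions that are eventually constant.

\begin{lemma}[Sum rule]
\label{lem:sumrule}
Let $\chi$ be admissible. Then $F_\chi$ is continuously differentiable, and:
\begin{enumerate}
    \item[(i)] $m_\chi=-\frac1\pi\tr(\dbar F_\chi)$ and $\int\dd^2z\ m_\chi=\chi(\infty)$.
    \item[(ii)] If $\chi$ is constant on $[s^2,\infty)$, then $\pi m_\chi\leq\norm{\dbar F_\chi}_1\leq2\nu_s\max\chi'$.
    \item[(iii)] In that case, if a smooth Jordan curve avoids $\mathcal{S}_s(A)$, then the integral of $m_\chi$ over its interior is $\chi(\infty)$ times the fraction of eigenvalues of $A$ that it encloses.
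\end{enumerate}
\end{lemma}
\begin{proof}
The map $M\mapsto\varphi(M)$ is continuously differentiable on Hermitian matrices. In an eigenbasis of $M$, its derivative multiplies entries by divided differences of $\varphi$~\cite[Section V.3]{Bhatia}. We have $\dbar B^\dagger=-I$ and $\dbar(BB^\dagger)=-B$, as well as $\bra{v_j}B^\dagger=\sigma_j\bra{u_j}$ and $\bra{u_j}B=\sigma_j\bra{v_j}$. The product rule therefore gives
\begin{equation}
\label{eq:dbar}
    \bra{v_j}\dbar F_\chi\ket{u_k}
    =-\left(\varphi(\sigma_k^2)+\sigma_j^2\varphi[\sigma_j^2,\sigma_k^2]\right)\braket{v_j}{u_k}
    =-\chi[\sigma_j^2,\sigma_k^2]\braket{v_j}{u_k}.
\end{equation}
Multiplying by $\braket{u_k}{v_j}$ and summing proves the first identity in (i). By Green's theorem, for a smoothly bounded region $\mathcal{R}$,
\begin{equation}
\label{eq:green}
    \int_{\mathcal{R}}\dd^2z\ m_\chi=-\frac{1}{2\pi i}\oint_{\partial\mathcal{R}}\dd z\ \tr F_\chi.
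\end{equation}
As $\abs z\to\infty$, we have $zF_\chi\to-\chi(\infty)I$. Taking large disks completes (i).

Now let $\chi$ be constant on $[s^2,\infty)$. The entry \eqref{eq:dbar} vanishes when $\sigma_j,\sigma_k>s$, so this matrix is supported on $d\nu_s$ rows and $d\nu_s$ columns. Each row and column has norm at most $\max\chi'$, because the matrix of overlaps $\braket{v_j}{u_k}$ is unitary. Thus $\dbar F_\chi$ is a sum of at most $2d\nu_s$ rank-one matrices of norm at most $\max\chi'$, proving (ii). Outside $\mathcal{S}_s(A)$ we have $F_\chi=\chi(\infty)(A-z)^{-1}$, so (iii) follows from \eqref{eq:green} and the residue theorem.
\end{proof}

\subsection{Resolvent bounds from pseudospectral area}
\label{sec:area}

The next estimate controls all singular values of $A-z$ by the number of those below $\eta$.

\begin{proposition}[Resolvent--area inequality]
\label{prop:area}
For $\norm A\leq1$ and $0<\eta\leq1/2$, we have $a(\eta)\geq\pi\eta^2/4$ and
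\begin{equation}
\label{eq:area}
    \int_{\mathcal{Q}}\dd^2z\ \tr G_R\leq\frac{11}{\eta}\cdot\frac{a(\eta)}{\eta^2}.
\end{equation}
If $A=S\Lambda S^{-1}$ is diagonalizable with $\norm S\norm{S^{-1}}\leq\kappa_S$, then \eqref{eq:area} also holds with $\bO(\kappa_S\log(1/\eta))$ in place of $11/\eta$.
\end{proposition}
\begin{proof}
Take $\chi(x)=1-\max\{1-x/\eta^2,0\}^2$, which is admissible with $\max\chi'=2/\eta^2$. Write $F=F_\chi$ and $a=a(\eta)$. Lemma~\ref{lem:sumrule} gives
\begin{equation}
\label{eq:dbar_total}
    \pi\leq\int\dd^2z\ \norm{\dbar F}_1\leq\frac{4a}{\eta^2},
\end{equation}
which proves the first claim. Since $F$ vanishes at infinity and $\dbar F$ has compact support, the Cauchy--Green formula reads
\begin{equation}
\label{eq:cauchy}
    F(z)=\frac1\pi\int\dd^2w\ \frac{\dbar F(w)}{z-w}.
\end{equation}
Among sets of area $16$, the integral of $1/\abs{z-w}$ is largest on the disk centered at $w$, where it equals $8\sqrt\pi<5\pi$. Therefore $\int_{\mathcal{Q}}\dd^2z\,\norm F_1\leq20a/\eta^2$.

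Each $\sigma_j>\eta$ contributes a singular value $1/\sigma_j$ to $F$, and $1/(\sigma_j^2+\eta^2)\leq1/(2\eta\sigma_j)$. Hence
\[
    \tr G_R\leq\frac{\nu_\eta}{\eta^2}+\frac{\norm F_1}{2\eta}.
\]
Integrating over $\mathcal{Q}$ proves \eqref{eq:area}.

Now suppose that $A$ is diagonalizable. The ordered singular values of $B$ are at least those of $\Lambda-z$ divided by $\kappa_S$, so $a(s)\leq\pi\kappa_S^2s^2$. Also,
\[
    \norm{B^{-1}-F}_1\leq\frac1d\sum_{\sigma_j\leq\eta}\frac1{\sigma_j}=\int_0^\infty\dd s\ \frac{\nu_{\min\{s,\eta\}}}{s^2}.
\]
Using $a\geq\pi\eta^2/4$ in the last step, we obtain
\begin{equation}
\label{eq:singular_part}
    \int\dd^2z\ \norm{B^{-1}-F}_1\leq\int_0^\infty\dd s\ \frac{\min\{\pi\kappa_S^2s^2,a\}}{s^2}=2\kappa_S\sqrt{\pi a}\leq\frac{4\kappa_Sa}{\eta}.
\end{equation}

Let $\mathbf{M}_r$ denote averaging over the disk of radius $r$ about each point. It maps $1/z$ to the function equal to $1/z$ for $\abs z\geq r$ and to $\bar z/r^2$ for $\abs z<r$. This function is bounded by $1/r$, and it differs from $1/z$ by at most $2\pi r$ in $\mathcal{L}_1$-norm. The first fact gives $\norm{\mathbf{M}_rB^{-1}}\leq\kappa_S/r$. The second, with \eqref{eq:dbar_total} and \eqref{eq:cauchy}, gives $\int\dd^2z\,\norm{F-\mathbf{M}_rF}_1\leq8ra/\eta^2$. For $t\geq\eta$, set $r=2\kappa_St$ and apply \eqref{eq:singular_part} twice:
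\[
    \int\dd^2z\ \norm{B^{-1}-\mathbf{M}_rB^{-1}}_1\leq\frac{8ra}{\eta^2}+\frac{8\kappa_Sa}{\eta}\leq\frac{24\kappa_Sta}{\eta^2}.
\]
By Weyl's inequality, $B^{-1}-\mathbf{M}_rB^{-1}$ has at least $d\nu_t$ singular values of size at least $1/(2t)$. It follows that $a(t)/t^2\leq48\kappa_Sa/\eta^2$. Finally, on $\mathcal{Q}$ we have $\tr G_R\leq\sum_t4\nu_t/t^2$, where $t=2^k\eta$ and $0\leq k\leq\lceil\log_2(4/\eta)\rceil$. Integration completes the proof.
\end{proof}

\subsection{The smoothed eigenvalue distribution}
\label{sec:mu}

Part (i) of the next proposition is the matrix analogue of an identity in~\cite{HaagerupSchultz}. Its case $A=0$ is the one-point density of the spherical ensemble~\cite{Krishnapur}.

\begin{proposition}[Properties of $\mu_\eta$]
\label{prop:mu}
Let $\norm A\leq1$ and $0<\eta\leq1/2$.
\begin{enumerate}
    \item[(i)] The law \eqref{eq:mu_def} has density $\mu_\eta(z)=\frac{\eta^2}{\pi}\tr(G_RG_L)$.
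    \item[(ii)] For $0<s\leq1$ and $\tau\geq0$, a sample $z$ satisfies $\nu_s(z)\leq\tau$ with probability at most $2\eta^2/s^2+8\tau/\eta^2$. The mass inside a smooth Jordan curve avoiding $\mathcal{S}_s(A)$ is within $2\eta^2/s^2$ of the fraction of eigenvalues of $A$ inside it.
    \item[(iii)] A sample satisfies $\abs z>r$ with probability at most $e\left(\tr(A^\dagger A)+\eta^2\right)/r^2$.
    \item[(iv)] Let $\Gamma$ have mesh $h\leq\eta$. The average of $\mu_\eta(z)$ over $\Gamma$ is $\bTheta(1)$. Drawing $z\in\Gamma$ with probability proportional to $\mu_\eta(z)$, and then a uniform point of its square, samples $\mu_\eta$ to total variation distance $2\eta^2+\bO(h/\eta)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Let $\lambda$ have law $\mu_\eta$. The columns of $BY+\eta X$ are independent complex Gaussian vectors with covariance $BB^\dagger+\eta^2$. So this matrix has the same law as $(BB^\dagger+\eta^2)^{1/2}Y$, and
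\begin{equation}
\label{eq:potential}
    U(z):=\E\ln\abs{\lambda-z}=\frac1d\,\E\ln\abs{\frac{\det(BY+\eta X)}{\det Y}}=\frac12\tr\ln(BB^\dagger+\eta^2).
\end{equation}
Since $\ln(2+\norm X\norm{Y^{-1}})$ is integrable, we may take the distributional Laplacian inside the expectation. Thus $\mu_\eta=\frac2\pi\dbar\partial U$. For $\chi(x)=x/(x+\eta^2)$, differentiating \eqref{eq:potential} gives $\partial U=-\frac12\tr F_\chi$, so $\mu_\eta=m_\chi$. The formula follows from $\chi[x,y]=\eta^2/((x+\eta^2)(y+\eta^2))$.

(ii) Choose a smooth $\theta$ with values in $[0,1]$, equal to $1$ on $[0,s^2/2]$ and to $0$ on $[s^2,\infty)$. Split $\chi=\chi_1+\chi_2$ with $\chi_1(0)=0$ and $\chi_1'=\theta\chi'$. Both parts are admissible, and
\[
    \beta:=\chi_2(\infty)\leq1-\chi(s^2/2)\leq2\eta^2/s^2.
\]
By Lemma~\ref{lem:sumrule}, $m_{\chi_2}$ has total mass $\beta$, while $m_{\chi_1}\leq2\nu_s/(\pi\eta^2)$ is supported in the disk of radius $2$. This proves the first claim. The second follows from Lemma~\ref{lem:sumrule}(iii) with $\chi_1(\infty)=1-\beta$.

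(iii) Average \eqref{eq:potential} over the circle $\abs z=r_0$, where $r_0=r/\sqrt e$. Concavity of the logarithm gives
\[
    \E\ln\max\{\abs\lambda,r_0\}\leq\frac12\ln\left(\tr(A^\dagger A)+r_0^2+\eta^2\right)\leq\ln r_0+\frac{\tr(A^\dagger A)+\eta^2}{2r_0^2}.
\]
The left-hand side is at least $\ln r_0+\frac12\mathbf{P}(\abs\lambda>r)$.

(iv) By (i), the mass outside $\mathcal{Q}$ is at most $2\eta^2\int_2^\infty\dd r\,r(r-1)^{-4}\leq2\eta^2$. By \eqref{eq:grid}, the density on each small square is within a factor $(1+h/\eta)^4$ of its value at the center.
\end{proof}

\section{Quantum eigenpair finding}
\label{sec:find}

We now give the algorithm. Set $\eta=\epsilon/4$ and let $\Gamma$ have mesh $\eta$.
\begin{enumerate}
    \item Use Lemma~\ref{lem:tools}(i) to prepare the state proportional to $(H-i\eta)^{-1}\ket0\ket+\ket\Phi$. Here $H$ from \eqref{eq:dilation} acts on the qubit, the grid register, and the first half of $\ket\Phi$.
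    \item Apply the filter $f(\sqrt{\mathsf{B}^\dagger\mathsf{B}})$ of Lemma~\ref{lem:tools}(iii). Accept if both steps succeed and the qubit is $\ket0$.
    \item Amplify the accepting branch. Measure $z$, and output it with the first system register.
\end{enumerate}

\begin{theorem}[Quantum eigenpair finding]
\label{thm:find}
Let $A$ be any square matrix block encoded by $O_A$, and let $0<\epsilon,\pfail\leq1/2$. An $\epsilon$-eigenpair can be produced with probability at least $1-\pfail$ using
\[
    \bO\left(\frac{1}{\epsilon^{3/2}}\log\left(\frac{1}{\epsilon\pfail}\right)\log\left(\frac{1}{\pfail}\right)\right)
\]
queries to controlled-$O_A$ and its inverse. If $A=S\Lambda S^{-1}$ is diagonalizable and a bound $\kappa_S\geq\norm{S}\norm{S^{-1}}$ is known, the factor $\epsilon^{-3/2}$ can be replaced by $\epsilon^{-1}\sqrt{\kappa_S\log(1/\epsilon)}$.
\end{theorem}
\begin{proof}
As $H$ is Hermitian, $\norm{(H-i\eta)^{-1}}\leq1/\eta$. For a fixed grid point,
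\[
    (H-i\eta)^{-1}\ket0\ket{v_j}=\frac{i\eta\ket0\ket{v_j}+\sigma_j\ket1\ket{u_j}}{\sigma_j^2+\eta^2}.
\]
So the unnormalized solution has squared norm
\[
    \frac1{\#\Gamma}\sum_{z\in\Gamma}\tr G_R(z)\leq\frac14\int_{\mathcal{Q}}\dd^2z\ \tr G_R,
\]
by \eqref{eq:grid}. When $\sigma_j\leq2\eta$, the coefficient of $\ket0\ket{v_j}$ has modulus at least $1/(5\eta)$, and the filter retains at least half of it. The accepted part of the solution therefore has squared norm at least
\[
    \frac1{\#\Gamma}\sum_{z\in\Gamma}\frac{\nu_{2\eta}(z)}{100\eta^2}\geq\frac{a(\eta)}{1600\eta^2},
\]
again by \eqref{eq:grid}. By Proposition~\ref{prop:area}, the exact normalized solution is accepted with probability at least $p=\eta/4400$. In the diagonalizable case, we may take $p$ to be the larger of this and $\bOmega(1/(\kappa_S\log(1/\eta)))$.

Run both subroutines with $\xi$ equal to a sufficiently small constant times $\eta^2\pfail$. Then $\xi\leq p/2$, so the first two steps accept with probability $\bOmega(p)$. They use $\bO(\eta^{-1}\log(1/\xi))$ queries. Lemma~\ref{lem:tools}(iv) raises the acceptance probability to $1-\pfail/2$ with $\bO(p^{-1/2}\log(1/\pfail))$ repetitions, giving the stated costs.

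It remains to bound the residual. For any input to the filter, the accepted weight on right singular vectors with $\sigma_j>3\eta$ is at most $\xi^2$. Conditioned on acceptance, this weight is $\bO(\xi^2/p)\leq\eta^2\pfail/8$. By Markov's inequality, it is at most $\eta^2/4$ after the final measurement, except with probability $\pfail/2$. Since $\norm B<4$, the left-hand side of \eqref{eq:eigenpair} is then at most $9\eta^2+4\eta^2\leq\epsilon^2$.
\end{proof}

\begin{remark}
Besides oracle calls, the algorithm uses only the standard circuits of Lemma~\ref{lem:tools}, a grid register of $\bO(\log(1/\epsilon))$ qubits, and the preparation of $\ket\Phi$. When $d$ is a power of two, the gate overhead per query is polynomial in the number of qubits of $O_A$ and in $\log(1/(\epsilon\pfail))$.
\end{remark}

\section{Lower bound for eigenpair finding}
\label{sec:lower}

We construct the weighted shift in Section~\ref{sec:shift}, state the adversary argument in Section~\ref{sec:adversary}, and combine them in Section~\ref{sec:lower_summary}.

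\subsection{A weighted shift with weak links}
\label{sec:shift}

Fix $n=4^k$ with $k\geq1$. Define an $n$-periodic sequence $g_j$ and rates $r_1,\ldots,r_n$ by
\[
    g_j=\begin{cases}2^{j-1-k},&1\leq j\leq k,\\ 1,&k<j\leq n-k,\\ 2^{j-n+k},&n-k<j\leq n,\end{cases}
    \qquad r_s=\frac{2^{s/n}}{8}\in\left(\frac18,\frac14\right].
\]
Within a period, $g_j$ rises from $n^{-1/2}$ to $n^{1/2}$ by factors of $1$ or $2$, and
\begin{equation}
\label{eq:profile}
    \sum_{j=1}^ng_j^2\leq3n,\qquad\sum_{j=1}^ng_j^{-2}\leq3n.
\end{equation}
Group the sites $l=1,2,\ldots$ into \emph{cells} of $n$ consecutive sites. Site $l$ lies in the cell of \emph{level} $s(l)=\lceil l/n\rceil$. For $1\leq m\leq n$, the \emph{line} of $m$ cells is the $mn$-by-$mn$ matrix
\[
    W_m=\sum_{l=1}^{mn-1}r_{s(l)}\frac{g_{l+1}}{g_l}\ketbra{l+1}{l}.
\]
Weights within a cell lie in $(1/8,1/2]$, and the link from level $s$ to level $s+1$ has weight $r_s/n$. The large weights around each link compensate for its weakness, and the slow growth of $r_s$ prevents any wave packet from resonating over more than a few cells.

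\begin{lemma}[Localization at the final site]
\label{lem:line}
For $1\leq m\leq n$, every $z\in\mathbb{C}$ and every $x\in\mathbb{C}^{mn}$,
\[
    \norm x^2\leq(144n)^2\norm{(W_m-z)x}^2+36^2\abs{x_{mn}}^2.
\]
\end{lemma}
\begin{proof}
Let $y=(W_m-z)x$, and append the entry $y_{mn+1}=r_mx_{mn}/n$, regarded as a cell of level $m+1$. Put $\widetilde x_l=x_l/g_l$ and $\widetilde y_l=y_l/g_l$. With the convention $\widetilde x_0=\widetilde x_{mn+1}=0$,
\[
    \widetilde y_l=r_{s(l-1)}\widetilde x_{l-1}-z\widetilde x_l,\qquad1\leq l\leq mn+1.
\]
Solving this recurrence from the left (when $z\neq0$) and from the right gives two expressions:
\begin{equation}
\label{eq:twosided}
    \widetilde x_l=-\frac1z\sum_{j\leq l}\widetilde y_j\prod_{i=j}^{l-1}\frac{r_{s(i)}}{z},\qquad
    \widetilde x_l=\frac1{r_{s(l)}}\sum_{j>l}\widetilde y_j\prod_{i=l+1}^{j-1}\frac{z}{r_{s(i)}}.
\end{equation}
Use the first if $r_{s(l)}\leq\abs z$, and the second otherwise. In either case the prefactor has modulus at most $8$, and every factor in the product has modulus at most $1$. Each cell lying strictly between the cells of $j$ and $l$ contributes $n$ factors of modulus at most $2^{-1/n}$. Hence
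\[
    \abs{\widetilde x_l}\leq16\sum_j2^{-\abs{s(l)-s(j)}}\abs{\widetilde y_j}.
\]
Let $x^{(s)}$ and $y^{(s)}$ denote restrictions to the cell of level $s$. By \eqref{eq:profile} and the Cauchy--Schwarz inequality,
\[
    \norm{x^{(s)}}\leq\sqrt{3n}\max_{s(l)=s}\abs{\widetilde x_l}\leq48n\sum_{s'}2^{-\abs{s-s'}}\norm{y^{(s')}}.
\]
Convolution with $2^{-\abs s}$ has norm at most $3$, so $\norm x\leq144n\norm y$. The appended entry contributes at most $(144r_m)^2\abs{x_{mn}}^2\leq36^2\abs{x_{mn}}^2$ to the square of the right-hand side.
\end{proof}

\subsection{An adversary bound for rewiring}
\label{sec:adversary}

All our hard instances use the oracle
\begin{equation}
\label{eq:halmos}
    O_A=\begin{bmatrix}A&-\sqrt{I-AA^\dagger}\\ \sqrt{I-A^\dagger A}&A^\dagger\end{bmatrix}.
\end{equation}
For real $A$ we have $O_A^\top=O_A^\dagger$, so transposed queries add nothing.

The following lemma is a form of Ambainis' adversary method~\cite{Ambainis}; see~\cite{Belovs} for general unitary oracles. Say that a random orthogonal projector $P$ is \emph{$q$-hidden} from a random matrix $A$ if $\E[P\mid A]\leq qI$. Projectors on $\mathbb{C}^d$ act trivially on all other registers.

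\begin{lemma}[Adversary bound]
\label{lem:adversary}
Let $(A,A')$ be a random pair of real matrices. Suppose that $O_{A'}-O_A$ and its adjoint are each a sum of at most four terms. Each term has the form $PE$ with $P$ $q$-hidden from $A$, or the form $EP$ with $P$ $q$-hidden from $A'$, where $\norm E\leq w$. Let $P_*$ be $q$-hidden from $A'$. Then the output $\rho$ of any $Q$-query algorithm on input $O_A$ satisfies
\[
    \sqrt{\E\,\Tr(\rho P_*)}\leq\sqrt q+\sqrt{8Qw\sqrt q}.
\]
\end{lemma}
\begin{proof}
Defer all measurements. Let $\psi$ and $\psi'$ be the states of the algorithm at a given time on the two inputs, and let $O$ and $O'$ be the next query. This query changes their inner product by $\langle O\psi|(O'-O)\psi'\rangle$. The unit vector $O\psi$ is determined by $A$, so a term $PE$ contributes at most $w\,\E\norm{PO\psi}\leq w\sqrt q$ in expectation. A term $EP$ is bounded in the same way using $\psi'$.

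The two states agree initially, and other gates preserve their inner product. At the end, $\E\norm{\psi-\psi'}^2\leq8Qw\sqrt q$. Since $\E\norm{P_*\psi'}^2\leq q$, the triangle inequality proves the claim.
\end{proof}

We apply this to \emph{networks}. A network partitions the coordinates into fixed blocks, each carrying a weighted shift with weights in $[0,1/2]$. It also has links of positive weight at most $1/(4n)$, each from the last site of a block to the first site of a block. At most one link enters or leaves any block, and a block with no outgoing link is \emph{terminal}. The resulting matrix has at most one nonzero entry in each row and column, so $\norm A\leq1/2$. Write $P_{\mathcal{X}}$ for the projector onto a set $\mathcal{X}$ of blocks.

\begin{lemma}[Rewiring]
\label{lem:rewire}
In a network $A$, consider links that enter a set $\mathcal{Z}$ of blocks from a set $\mathcal{X}'$. Obtain $A'$ by moving their starting points bijectively to a set $\mathcal{X}$ of terminal blocks, keeping their weights and endpoints. Then $O_{A'}-O_A$ and its adjoint each have the form
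\[
    P_{\mathcal{Z}}E_1+E_2P_{\mathcal{Z}}+P_{\mathcal{X}'}E_3+E_4P_{\mathcal{X}},\qquad\norm{E_i}\leq\frac1{2n}.
\]
\end{lemma}
\begin{proof}
We have $A'-A=P_{\mathcal{Z}}(A'-A)$ and $\norm{A'-A}\leq1/(2n)$. This handles the diagonal blocks of \eqref{eq:halmos}. The diagonal matrix $AA^\dagger$ records squared incoming weights and is unchanged. The diagonal matrix $A^\dagger A$ records squared outgoing weights. So $\sqrt{I-A^\dagger A}$ changes by a diagonal matrix supported on $\mathcal{X}\cup\mathcal{X}'$, with entries of modulus at most $1/(4n)^2$.
\end{proof}

\subsection{Summary of the lower bound}
\label{sec:lower_summary}

\begin{theorem}[Lower bound for eigenpair finding]
\label{thm:lower}
For sufficiently small $\epsilon$, eigenpair finding requires
\[
    \bOmega\left(\frac{1}{\epsilon^{3/2}\sqrt{\log(1/\epsilon)}}\right)
\]
queries in some dimension $d\leq\epsilon^{-15}$, even if transposed queries are allowed. This holds under the promise that $A$ is real and nilpotent. It also holds under the alternative promise that $A$ is diagonalizable with $\kappa_S\leq\epsilon^{-5}$.
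\end{theorem}
\begin{proof}
Let $n$ be the largest power of $4$ not exceeding $1/(300\epsilon)$, and put $p=6\ln(n)/n$. Define $c_n=n$ and $c_s=c_{s+1}+\lceil pc_{s+1}\rceil$ for $s=n-1,\ldots,1$. For large $n$,
\begin{equation}
\label{eq:counts}
    \frac{c_s-c_{s+1}}{c_{s+1}}\leq2p<1,\qquad
    c_1-c_2\geq(1+p)^{n-2}\geq n^5,\qquad
    d:=n\sum_sc_s\leq n^3e^{2pn}=n^{15}.
\end{equation}

\emph{The instances.} Partition the $d$ coordinates into cells of $n$ sites. An instance assigns a level to each cell, with $c_s$ cells at level $s$. It also assigns distinct predecessors at level $s$ to the cells at level $s+1$. Give the cells and links the weights from Section~\ref{sec:shift}. The resulting network $A$ is a direct sum of lines, so it is real and nilpotent. Choose the instance uniformly at random.

Let $P_{\text{end}}$ project onto the terminal cells. Lemma~\ref{lem:line} gives, for every $z$,
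\begin{equation}
\label{eq:localize}
    I\leq(144n)^2(A-z)^\dagger(A-z)+36^2P_{\text{end}}.
\end{equation}
Every $1/(288n)$-eigenpair therefore has $\Tr(\rho P_{\text{end}})\geq1/1728$, and a correct algorithm satisfies
\begin{equation}
\label{eq:weight}
    \E\,\Tr(\rho P_{\text{end}})=\bOmega(1).
\end{equation}
Let $\mathcal{X}$ be the set of terminal cells of level less than $n$, and let $\mathcal{T}$ be the set of all cells in the lines that reach level $n$. Then $P_{\text{end}}\leq P_{\mathcal{X}}+P_{\mathcal{T}}$, so the output has expected weight $\bOmega(1)$ on $\mathcal{X}$ or on $\mathcal{T}$.

\emph{Weight on $\mathcal{X}$.} Choose a uniformly random injection $\zeta$ that maps each cell of $\mathcal{X}$ to a cell of the next level. Let $\mathcal{Z}$ be its image and $\mathcal{X}'$ the set of predecessors of $\mathcal{Z}$. Obtain $A'$ by making each $b\in\mathcal{X}$ the predecessor of $\zeta(b)$. The terminal cells of $A'$ below level $n$ are exactly $\mathcal{X}'$. Let $\zeta'$ map each of them to its former successor.

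The map $(A,\zeta)\mapsto(A',\zeta')$ is an involution. Every instance admits the same number of injections, so this map preserves the distribution. By \eqref{eq:counts}, $P_{\mathcal{Z}}$ and $P_{\mathcal{X}'}$ are $2p$-hidden from $A$. By symmetry, $P_{\mathcal{Z}}$ and $P_{\mathcal{X}}$ are $2p$-hidden from $A'$. Lemmas~\ref{lem:adversary} and~\ref{lem:rewire} apply with $q=2p$, $w=1/(2n)$ and $P_*=P_{\mathcal{X}}$. Constant weight on $\mathcal{X}$ thus requires
\[
    Q=\bOmega\left(\frac{n}{\sqrt p}\right)=\bOmega\left(\frac{n^{3/2}}{\sqrt{\log n}}\right).
\]

\emph{Weight on $\mathcal{T}$.} The set $\mathcal{T}$ has $n^2$ cells, and there are $c_1-c_2\geq n^5$ lines consisting of one cell. Choose a uniformly random injection from $\mathcal{T}$ into these cells, with image $\mathcal{T}'$. Obtain $A'$ by exchanging the label of each cell of $\mathcal{T}$ with that of its image. Together with inverting the injection, this is again a distribution-preserving involution. So $P_{\mathcal{T}'}$ is $n^{-3}$-hidden from $A$, and $P_{\mathcal{T}}$ is $n^{-3}$-hidden from $A'$.

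Both sets are unions of lines in both instances, and the instances agree elsewhere. Hence $E=O_{A'}-O_A$ satisfies $E=P_{\mathcal{T}'}E+EP_{\mathcal{T}}$, and so does $E^\dagger$. Lemma~\ref{lem:adversary} with $q=n^{-3}$ and $w=2$ shows that constant weight on $\mathcal{T}$ requires $Q=\bOmega(n^{3/2})$. In both cases, \eqref{eq:weight} implies the claimed bound.

\emph{Diagonalizable inputs.} By~\cite[Theorem 1.1]{Banks}, for every $D$-by-$D$ matrix $M$ and $0<\delta<1$, some matrix within distance $\delta\norm M$ of $M$ is diagonalizable with condition number at most $4D^{3/2}(1+1/\delta)$. Apply this to each line, with $D\leq n^2$ and $\delta=n^{-2}$, and scale each eigenvector matrix to norm $1$. This gives $\widetilde A$ with $\norm{\widetilde A-A}\leq n^{-2}$ and $\kappa_S\leq8n^5\leq\epsilon^{-5}$.

For large $n$, an $\epsilon$-eigenpair of $\widetilde A$ is a $1/(288n)$-eigenpair of $A$. So a correct algorithm satisfies \eqref{eq:weight} when run on $O_{\widetilde A}$. Expanding the square roots in \eqref{eq:halmos} as power series gives $\norm{O_{\widetilde A}-O_A}=\bO(n^{-2})$, and the same holds for the transposes. If $Q\leq n^{3/2}$, replacing $O_{\widetilde A}$ by $O_A$ changes the final state by $\bO(n^{-1/2})$. Then \eqref{eq:weight} holds on input $O_A$, and the bound follows as before.
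\end{proof}

\section{Quantum eigenvalue sampling}
\label{sec:sample}

The density $\mu_\eta$ is a product of two regularized inverses. We reduce it to one linear system using the identity
\begin{equation}
\label{eq:partial}
    \frac1{xy}=\frac1{x+y}\left(\frac1x+\frac1y\right).
\end{equation}

\subsection{A two-sided linear system}
\label{sec:sample_system}

Let $H_1$ be the dilation \eqref{eq:dilation}, acting on the first half of $\ket\Phi$. Let $H_2$ be the same construction for $B(z)^\top$, acting on the second half with its own qubit and the same grid register. These operators commute. With Pauli matrices $\mathsf{X},\mathsf{Y},\mathsf{Z}$ on a third qubit, define
\[
    K=\mathsf{X}\otimes H_1+\mathsf{Y}\otimes H_2+\sqrt2\,\eta\,\mathsf{Z}\otimes I,\qquad M_1=H_1^2+\eta^2,\qquad M_2=H_2^2+\eta^2.
\]
Then $K^2=M_1+M_2$, so $\norm{K^{-1}}\leq1/\eta$. The operators $K,M_1,M_2$ commute and are block diagonal in $z$.

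For fixed $z$, write $\langle\cdot\rangle_z$ for the expectation in the state $\ket{000}\ket\Phi$. With the qubits in $\ket{000}$, the operators $H_1^2$ and $H_2^2$ act as $B^\dagger B$ and $(BB^\dagger)^\top$ on their respective halves. So for any function $\phi$,
\begin{equation}
\label{eq:joint}
    \langle\phi(M_1,M_2)\rangle_z=\frac1d\sum_{j,k}\phi(\sigma_j^2+\eta^2,\sigma_k^2+\eta^2)\abs{\braket{v_j}{u_k}}^2.
\end{equation}

\begin{lemma}[Solution norm]
\label{lem:norm}
If $\eta\leq1/2$ and $\Gamma$ has mesh $h\leq\eta/2$, then $\norm{K^{-1}\ket{000}\ket+\ket\Phi}^2=\bO(\log(1/\eta))$.
\end{lemma}
\begin{proof}
Choose an admissible $\chi$ that equals $\ln(1+x/\eta^2)$ on $[0,16]$ and has $\chi(\infty)\leq\chi(16)+1$. The inequality between logarithmic and arithmetic means gives $\chi[x,y]\geq2/(x+y+2\eta^2)$ on this interval. Comparing \eqref{eq:joint} with \eqref{eq:Fm}, we get $\langle K^{-2}\rangle_z\leq\frac\pi2m_\chi(z)$ on $\mathcal{Q}$. By Lemma~\ref{lem:sumrule}, its integral over $\mathcal{Q}$ is $\bO(\log(1/\eta))$.

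For $\abs{z-z'}\leq h$, we have $\norm{K(z)-K(z')}\leq2h\leq\eta$. The resolvent identity then gives $\norm{K(z')^{-1}v}\leq2\norm{K(z)^{-1}v}$ for every $v$. Thus the average of $\langle K^{-2}\rangle_z$ over $\Gamma$ is at most four times its average over $\mathcal{Q}$.
\end{proof}

\subsection{Summary of quantum eigenvalue sampling}

The algorithm is as follows.
\begin{enumerate}
    \item Use Lemma~\ref{lem:tools}(i) to prepare the state proportional to $K^{-1}\ket{000}\ket+\ket\Phi$.
    \item Choose $j\in\{1,2\}$ uniformly and apply the block encoding of $\frac\eta2(H_j-i\eta)^{-1}$. Accept if both steps succeed.
    \item Amplify the accepting branch, measure the grid register, and output a uniform point of the corresponding square.
\end{enumerate}

\begin{theorem}[Quantum eigenvalue sampling]
\label{thm:sample}
Let $A$ be any square matrix block encoded by $O_A$, and let $0<\eta,\delta\leq1/10$. Then $\mu_\eta$ can be sampled to total variation distance $\delta+2\eta^2$ using
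\[
    \bO\left(\frac1\eta\sqrt{\log\left(\frac1\eta\right)}\,\log\left(\frac{\log(1/\eta)}{\delta}\right)\log\left(\frac1\delta\right)\right)
\]
queries to controlled-$O_A$, controlled-$O_A^\top$, and their inverses. Conversely, for sufficiently small $\epsilon$, eigenvalue sampling requires $\bOmega(1/\epsilon)$ such queries, even for $d=1$.
\end{theorem}
\begin{proof}
Suppose first that the subroutines are exact. Acceptance in the second step is described by the operator $\frac{\eta^2}{8}(M_1^{-1}+M_2^{-1})$. By \eqref{eq:partial}, \eqref{eq:joint} and Proposition~\ref{prop:mu}(i),
\[
    \frac{\eta^2}{8}\left\langle K^{-1}(M_1^{-1}+M_2^{-1})K^{-1}\right\rangle_z
    =\frac{\eta^2}{8}\left\langle M_1^{-1}M_2^{-1}\right\rangle_z
    =\frac\pi8\mu_\eta(z).
\]
Conditioned on acceptance, a grid point thus appears with probability proportional to $\mu_\eta(z)$. By Lemma~\ref{lem:norm} and Proposition~\ref{prop:mu}(iv), the acceptance probability is $\bOmega(1/\log(1/\eta))$.

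Take the mesh to be a small constant times $\delta\eta$, and the accuracy $\xi$ of both subroutines to be a small constant times $\delta/\log(1/\eta)$. Discretization contributes at most $2\eta^2+\delta/3$ to the error. The subroutines change the conditional distribution by at most $\delta/3$. Amplifying to success probability $1-\delta/3$ gives the stated cost.

For the converse, take $A=0$ and $A=\epsilon$ in dimension one. A sample from $\mu_{\epsilon/20}$ lies within $\epsilon/2$ of $A$ with probability $100/101$, so a sampler distinguishes these inputs with constant advantage. Their oracles \eqref{eq:halmos} differ by $\bO(\epsilon)$, so the final states after $Q$ queries differ by $\bO(Q\epsilon)$, as in the hybrid argument of~\cite{BBBV}.
\end{proof}

\section{Quantum eigenpair sampling}
\label{sec:pair}

We construct the hard instances in Section~\ref{sec:pair_hard} and prove both bounds in Section~\ref{sec:pair_summary}.

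\subsection{Hiding the eigenvectors in a disk}
\label{sec:pair_hard}

In Section~\ref{sec:lower}, each weak link needed a cell of length $n$ to exclude approximate eigenvectors at every $z$. If they need only be excluded in a disk, blocks of length $\bO(\log n)$ suffice, and many more links fit.

For large $n=4^k$, set
\[
    \ell=k+4,\qquad t=\frac1{256n},\qquad N=\left\lfloor\frac{n^2}{4096\,\ell}\right\rfloor.
\]
Form a network whose block $0$ carries $W_n/64$ and whose blocks $1,\ldots,N$ each carry the $\ell$-by-$\ell$ lower shift with all weights $1/2$. Given an injection $\gamma:\{1,\ldots,N\}\to\{0,\ldots,N\}$, add a link of weight $t$ from block $\gamma(c)$ to block $c$ for every $c\geq1$. Call this matrix $A_\gamma$. It has exactly one terminal block, whose projector we denote by $P_{\text{end}}$.

\begin{lemma}[Localization within a disk]
\label{lem:disk}
There is an absolute constant $C$ such that, for every $\gamma$ and every $\abs z\leq1/8$,
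\[
    I\leq Cn^2(A_\gamma-z)^\dagger(A_\gamma-z)+CP_{\text{end}}.
\]
Moreover, $\tr(A_\gamma^\dagger A_\gamma)\leq2^{-13}$.
\end{lemma}
\begin{proof}
Let $y=(A_\gamma-z)x$. Write $x^{(c)}$ and $y^{(c)}$ for restrictions to block $c$, and let $b_c$ be the last entry of $x^{(c)}$. For $c\geq1$ and $j<\ell$, the equation $y^{(c)}_{j+1}=\frac12x^{(c)}_j-zx^{(c)}_{j+1}$ gives $|x^{(c)}_j|\leq2|y^{(c)}_{j+1}|+\frac14|x^{(c)}_{j+1}|$. Consequently,
\begin{equation}
\label{eq:chain}
    \norm{x^{(c)}}\leq\frac43\left(\abs{b_c}+2\norm{y^{(c)}}\right),\qquad
    \abs{x^{(c)}_1}\leq4^{1-\ell}\abs{b_c}+3\norm{y^{(c)}}.
\end{equation}
The first row of the block reads $y^{(c)}_1=tb_{\gamma(c)}-zx^{(c)}_1$. Since $4^{1-\ell}/8=t/2$, we obtain
\[
    \abs{b_{\gamma(c)}}\leq\frac2t\norm{y^{(c)}}+\frac12\abs{b_c}.
\]
The blocks $\gamma(c)$ are exactly the nonterminal ones. Taking Euclidean norms over $c$ and rearranging shows that $b=(b_0,\ldots,b_N)$ satisfies $\norm b\leq2\norm{P_{\text{end}}x}+4\norm y/t$.

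No link enters block $0$. Lemma~\ref{lem:line} at the point $64z$ therefore gives $\norm{x^{(0)}}\leq\bO(n)\norm y+36\abs{b_0}$. Together with \eqref{eq:chain}, these bounds yield $\norm x\leq\bO(n)\norm y+76\norm{P_{\text{end}}x}$. Squaring proves the operator inequality.

Finally, the $n^2$ columns of block $0$ have norm at most $2^{-7}$. The other $N\ell\leq2^{-12}n^2$ columns have norm at most $1/2$. Since $d\geq n^2$, the trace bound follows.
\end{proof}

\subsection{Summary of quantum eigenpair sampling}
\label{sec:pair_summary}

\begin{theorem}[Quantum eigenpair sampling]
\label{thm:pair}
Let $\epsilon$ be sufficiently small.
\begin{enumerate}
    \item[(i)] Eigenpair sampling can be solved for every block encoded square matrix with $\bO(\epsilon^{-2}\log(1/\epsilon))$ queries to controlled-$O_A$ and its inverse.
    \item[(ii)] There is a family of real matrices of dimension $\bO(\epsilon^{-2})$ with the following properties. The disk $\abs z\leq1/8$ contains at least $90\%$ of the eigenvalues of $A+E$ for every $\norm E\leq\epsilon$, and at least $90\%$ of the mass of $\mu_\eta$ for every $\eta\leq\epsilon$. Producing an $\epsilon$-eigenpair with $\abs z\leq1/8$, with probability at least $1/3$, requires $\bOmega(\epsilon^{-2}/\sqrt{\log(1/\epsilon)})$ queries, even if transposed queries are allowed.
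\end{enumerate}
In particular, the lower bound in (ii) applies to eigenpair sampling.
\end{theorem}
\begin{proof}
(i) Put $\eta=\epsilon/20$. We first sample $z$ without transposed queries. The even function $\frac\eta2(x^2+\eta^2)^{-1/2}$ is at most $1/2$ on the real line. It is analytic and bounded by $1$ in the strip $\abs{\Im x}\leq\eta/2$. By~\cite[Theorem 8.2]{Trefethen}, its Chebyshev truncation of degree $\bO(\eta^{-1}\log(1/(\eta\xi)))$ has error at most $\xi$ on $[-5,5]$. Lemma~\ref{lem:tools}(iii) thus block encodes $\frac\eta2G_L^{1/2}$ and $\frac\eta2G_R^{1/2}$, controlled on the grid register.

Apply these operators in this order to $\ketbra++\otimes I/d$. If they are exact, the acceptance probability at the point $z$ is
\[
    \frac{\eta^4}{16}\tr(G_RG_L)=\frac{\pi\eta^2}{16}\mu_\eta(z),
\]
whose average over $\Gamma$ is $\bTheta(\eta^2)$. Take the mesh to be a small constant times $\eta$, and $\xi$ a small constant times $\eta^2$. By Proposition~\ref{prop:mu}(iv), $\bO(1/\eta)$ rounds of amplification sample $\mu_\eta$ to total variation distance $1/20$.

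Proposition~\ref{prop:mu}(ii), with $s=\epsilon/2$ and $\tau=\eta^2/400$, shows that the sampled point has $\nu_{\epsilon/2}(z)>\tau$ with probability at least $0.9$. For this $z$, apply to a fresh copy of $I/d$ the filter that passes singular values below $\epsilon/2$ and suppresses those above $3\epsilon/4$ to $\xi$. It accepts with probability at least $\tau/4$, which $\bO(1/\eta)$ rounds raise to $0.9$. The accepted state has squared residual at most
\[
    \frac9{16}\epsilon^2+\frac{64\xi^2}{\tau}\leq\epsilon^2.
\]
We output $z$ whether or not this stage accepts, so its law is unchanged. The result is an $\epsilon$-eigenpair with probability at least $0.81$. Each stage uses $\bO(\epsilon^{-2}\log(1/\epsilon))$ queries.

(ii) Use the matrices $A_\gamma$, where $n$ is the largest power of $4$ with $Cn^2\epsilon^2\leq1/2$. For small $\epsilon$ and $\norm E\leq\epsilon$, Lemma~\ref{lem:disk} gives $\tr((A_\gamma+E)^\dagger(A_\gamma+E))\leq2^{-12}$. By Schur triangularization, this bounds the mean squared modulus of the eigenvalues. So at most a fraction $1/64$ of them lie outside the disk. Proposition~\ref{prop:mu}(iii) bounds the mass of $\mu_\eta$ outside the disk by $e/64<1/10$.

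By Lemma~\ref{lem:disk}, every $\epsilon$-eigenpair with $\abs z\leq1/8$ has $\Tr(\rho P_{\text{end}})\geq1/(2C)$. Choose $\gamma$ and $c\in\{1,\ldots,N\}$ independently and uniformly. Let $\gamma'$ agree with $\gamma$, except that $\gamma'(c)$ is the terminal block of $A_\gamma$. The map $(\gamma,c)\mapsto(\gamma',c)$ is an involution.

This is a rewiring in which $\mathcal{Z}=\{c\}$, $\mathcal{X}'=\{\gamma(c)\}$, and $\mathcal{X}$ consists of the terminal block of $A_\gamma$. The projectors $P_{\mathcal{Z}}$ and $P_{\mathcal{X}'}$ are $1/N$-hidden from $A_\gamma$. By symmetry, $P_{\mathcal{Z}}$ and $P_{\mathcal{X}}=P_{\text{end}}$ are $1/N$-hidden from $A_{\gamma'}$. Lemmas~\ref{lem:adversary} and~\ref{lem:rewire} give
\[
    Q=\bOmega\left(n\sqrt N\right)=\bOmega\left(\frac{n^2}{\sqrt{\log n}}\right).
\]
Finally, an eigenpair sampler returns an $\epsilon$-eigenpair in the disk with probability at least $\frac23-\frac1{10}-\frac1{10}>\frac13$.
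\end{proof}

\begin{remark}
The lower bound does not depend on our choice of $\mu_\eta$. By the first property in (ii), it applies equally when $z$ is to be a uniformly chosen eigenvalue of any deterministic or random perturbation of norm at most $\epsilon$.
\end{remark}

\section{Discussion}
\label{sec:discuss}

We have shown that a quantum computer can solve the eigenvalue problem with backward error for every block encoded matrix, with no initial state and no dependence on the dimension or conditioning. Sampling an eigenvalue, finding an eigenpair, and sampling an eigenpair have query exponents $1$, $3/2$, and $2$, where the first algorithm uses transposed queries. For normal matrices all three exponents equal $1$, so the differences measure the cost of non-normality.

Several questions remain. We do not know whether nearly Heisenberg-limited eigenvalue sampling is possible without the transposed oracle. In that model, Theorem~\ref{thm:pair} gives an upper bound of $\widetilde{\bO}(\epsilon^{-2})$. The logarithmic gaps in Table~\ref{tab:summary} are also open.

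For diagonalizable matrices, Theorem~\ref{thm:find} gives $\widetilde{\bO}(\epsilon^{-1}\sqrt{\min\{\kappa_S,1/\epsilon\}})$ queries, and Theorem~\ref{thm:lower} matches this once the promised bound $\kappa_S$ is at least $\epsilon^{-5}$. We have not determined the optimal dependence on $\kappa_S$ in the intermediate range.

Finally, our lower bounds are specific to block encodings, for which a weak link is expensive to detect. An oracle that returns the entries of a sparse matrix reveals such a link in one query. The algorithms apply to any sparse matrix that can be block encoded, but the optimal exponents in that model may be different.

\end{document}
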